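# Copositive duals of mixed-binary QPs: Which constraints never cause a gap?

Claude

*Autonomous unpublished manuscript*

**Abstract** Burer's completely positive reformulation of a mixed-binary QP has several copositive duals. Among those compared by Bomze, Cheng, Dickinson and Lisser, the facially reduced one is the strongest. We classify the constraint systems for which this dual has no gap, whatever the quadratic objective. We assume feasibility, Burer's key assumption and a strictly positive point in the continuous relaxation. Three conditions are then necessary and jointly sufficient. The recession cone is simplicial or a cone over a quadrilateral. Certain faces at infinity are simple, unless that cone is simplicial of dimension at most three. The polyhedron agrees with its mixed-binary hull modulo each extreme recession direction. In particular, if the continuous relaxation is bounded below, three unbounded variables never cause a gap, whereas four can. We also determine how many lifted equations must accompany the fully aggregated one to retain the strongest dual bound for all objectives.

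**Keywords** Copositivity · Completely positive · Conic duality · Quadratic optimization · Recession cone · Facial reduction

**Mathematics Subject Classification** 90C20 · 90C26 · 90C46 · 52B12

## 1 Introduction

### 1.1 Motivation and basic ideas

Under a mild assumption, a quadratic problem with linear and binary constraints is equivalent to a linear problem over the completely positive cone [5]. The constraints of this conic problem can be written in many ways. Bomze, Cheng, Dickinson and Lisser [3] compared eight of them, which share one primal feasible set but have different copositive duals. They showed that facial reduction gives the smallest duality gap, and that there is no gap if the underlying polyhedron is bounded. For unbounded polyhedra, the guarantees in [3,6,12] depend on the objective.

This suggests a question about the constraints alone: *for which systems is the facially reduced dual exact for every objective?* We answer it in Theorem 1. When the polyhedron is a cone, the question reduces to a decomposition problem solved by Martin, Powell and Jacobson [14]. To our knowledge the general case has not been considered. Its answer depends on how the polyhedron meets the hyperplane at infinity, and not only on the recession cone.

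The basic idea is as follows. If the objective is bounded below on the polyhedron, then every recession direction of zero curvature carries Lagrange multipliers. The dual is exact precisely when these multipliers can be chosen to depend *linearly* on the direction. Section 2 establishes this criterion and uses it to determine how far the constraints can be aggregated. Section 3 finds all polyhedra on which a linear choice is always possible, and closes with a comparison to earlier work.

### 1.2 Further notation and terminology

For a quadratic form $f$ we write $f(u,v)$ for the symmetric bilinear form with $f(v,v)=f(v)$. A form is *copositive* if it is nonnegative on the nonnegative orthant.

Let $C$ be a pointed polyhedral cone with span $U$. The extreme rays of the dual cone $C^*\subseteq U^*$ are generated by the *facet functionals* $\ell_1,\dots,\ell_N$ of $C$, whose positive scaling is immaterial. We call $C$ *simplicial* if it has linearly independent generators (this includes $\{0\}$), and *quadrilateral* if it has dimension three and four extreme rays.

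For a face $G$, let $I(G)$ be the set of facet functionals vanishing on $G$. It spans the annihilator of $G$. Its sum $h_G$ vanishes on $G$ and is positive on $C\setminus G$. The face $G$ is *simple in $C$* if $I(G)$ is linearly independent, that is, if $G$ lies in exactly $\dim C-\dim G$ facets. We use two elementary facts.

**(F1)** If $g\in U^*$ is nonnegative on $G$, then $g+\tau h_G\in C^*$ for all large $\tau$.

**(F2)** Let $E\subseteq G$ be faces. Then $E$ is simple in $C$ if and only if $G$ is simple in $C$, $E$ is simple in $G$, and restriction maps $I(E)\setminus I(G)$ bijectively, up to scaling, onto the facet functionals of $G$ vanishing on $E$.

Fact (F1) is checked on the extreme rays. For (F2), note that $I(E)$ is independent exactly when $I(G)$ is independent and the other members have independent restrictions to $\operatorname{span}G$. By (F1), these restrictions generate the cone of functionals in $G^*$ that vanish on $E$.

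### 1.3 Setup and main result

We consider

$$\min\{x^\top Qx+2c^\top x:\ Ax=b,\ x\in\mathbb R^n_+,\ x_j\in\{0,1\}\text{ for }j\in B\},\tag{P}$$

where $A$ has $m$ linearly independent rows. Let $\mathcal X$ be the feasible set, let $\mathcal Z=\{x\ge0:Ax=b\}$, and let $\mathcal Z_\infty$ be the recession cone of $\mathcal Z$. **Throughout we assume** that $\mathcal X\ne\emptyset$ and, as in [3], that $\mathcal Z$ contains a strictly positive vector and satisfies the key assumption: $x_j\le1$ on $\mathcal Z$ for all $j\in B$.

Write $v=(x_0,x)$ and $H=[-b,\ A]$, and put

$$V=\ker H,\qquad K=V\cap\mathbb R^{n+1}_+,\qquad F=\{v\in K:x_0=0\}=\{0\}\times\mathcal Z_\infty .$$

The cone $K$ spans $V$, and $F$ is its *face at infinity*. By the key assumption, the coordinates $x_j$ with $j\in B$ vanish on $F$. We need the forms

$$q(v)=x^\top Qx+2x_0c^\top x,\qquad \phi_j(v)=x_j(x_0-x_j),\qquad \phi=\sum_{j\in B}\phi_j,\qquad \rho(v)=\|Hv\|^2 .$$

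Let $\mathcal I$ be the space of quadratic forms vanishing on $V$. For a subspace $\mathcal M$ with $\rho\in\mathcal M\subseteq\mathcal I$, consider

$$\sup\{y:\ q-yx_0^2+\psi+p\text{ is copositive for some }\psi\in\mathcal B^\perp,\ p\in\mathcal M\}.\tag{D$_\mathcal M$}$$

Here $\mathcal B^\perp$ is either $\operatorname{span}\{\phi_j:j\in B\}$ or $\operatorname{span}\{\phi\}$. All our results hold for both choices. The eight duals in [3, (23)] arise from these two choices together with

$$\mathcal L_1^\perp=\mathcal L_2^\perp=\mathcal I,\qquad \mathcal L_3^\perp=\operatorname{span}\{x_0(Hv)_i,\ (Hv)_i^2:1\le i\le m\},\qquad \mathcal L_4^\perp=\operatorname{span}\{\rho\}.$$

Thus $\mathcal I$ gives the facially reduced dual, $\mathcal L_3^\perp$ the dual of Burer's formulation, and $\mathcal L_4^\perp$ the dual of the aggregated formulation of [2].

For every such $\mathcal M$, the completely positive primal has the value $\operatorname{opt}(\mathrm P)$ [3,5], and $\operatorname{opt}(\mathrm D_\mathcal M)\le\operatorname{opt}(\mathrm P)$. We call the system $(A,b,B)$ *gap-free* if $\operatorname{opt}(\mathrm D_\mathcal I)=\operatorname{opt}(\mathrm P)$ for all $(Q,c)$, where the common value may be $-\infty$. Dual attainment is not required.

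**Theorem 1** *Under the standing assumptions, $(A,b,B)$ is gap-free if and only if both of the following hold.*

**(G1)** *One of these three cases occurs:*

- *(a) $F$ is simplicial and $\dim F\le3$;*
- *(b) $F$ is simplicial, $\dim F\ge4$, and every two-dimensional face of $F$ is simple in $K$;*
- *(c) $F$ is quadrilateral, and every extreme ray of $F$ is simple in $K$.*

**(G2)** *$\mathcal Z\subseteq\operatorname{conv}\mathcal X+\mathbb Rd$ for every $d$ generating an extreme ray of $\mathcal Z_\infty$.*

*If either condition fails, then there is an objective for which (P) has a finite value and every dual $(\mathrm D_\mathcal M)$ is infeasible.*

Condition (G2) is automatic if $B=\emptyset$. Both conditions are automatic if $\mathcal Z$ is bounded.

## 2 Duality for a fixed objective

We first recall when a quadratic penalty makes a form nonnegative on a cone. We then characterize dual feasibility and apply the result to aggregation.

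### 2.1 Polyhedral cones: penalties and multipliers

We use a theorem of Eaves [8, Theorem 3]: *a quadratic function is bounded below on a nonempty polyhedron if and only if it is bounded below on every half-line contained in that polyhedron.*

Let $C$ be as in Subsection 1.2, and let $W\subseteq U$ be a subspace. By the *zeros* of a form $f$ we mean the points $u\in C\cap W$ with $f(u)=0$. We call $f$ *admissible along $W$* if $f\ge0$ on $C\cap W$ and $f(u,\cdot)\in C^*$ for every zero $u$.

**Lemma 1** *Let $T$ be a linear map on $U$ with kernel $W$. Then $f$ is admissible along $W$ if and only if $f+\lambda\|T\cdot\|^2\ge0$ on $C$ for some $\lambda\ge0$.*

*Proof.* Suppose the inequality holds. Then $f\ge0$ on $C\cap W$. For a zero $u$ and $v\in C$, evaluation at $u+tv$ gives $2tf(u,v)+O(t^2)\ge0$ as $t\downarrow0$, so $f(u,v)\ge0$.

Conversely, the polyhedron $\Pi=\{v\in C:\|Tv\|_\infty\le1\}$ has recession cone $C\cap W$. An admissible $f$ is bounded below on each half-line in $\Pi$, so $f\ge-\lambda$ on $\Pi$ for some $\lambda\ge0$. Homogeneity gives $f(v)\ge-\lambda\|Tv\|^2$ on $C$. □

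A *multiplier* at a zero $u$ is a vector $s\in\mathbb R^N_+$ with $f(u,\cdot)=\sum_i s_i\ell_i$. Evaluation at $u$ gives *complementarity*: $s_i>0$ implies $\ell_i(u)=0$. A *linear selection* is a linear map $s:U\to\mathbb R^N$ such that $s(u)$ is a multiplier at every zero $u$.

For our problems, Eaves' theorem says that

$$q(1,\cdot)\text{ is bounded below on }\mathcal Z\iff q|_V\text{ is admissible along }\operatorname{span}F\text{ for the cone }K.\tag{1}$$

### 2.2 Dual feasibility: multipliers at infinity

**Proposition 1** *Let $\rho\in\mathcal M\subseteq\mathcal I$ and $Z=\{u\in F:q(u)=0\}$. The following are equivalent:*

1. *$(\mathrm D_\mathcal M)$ is feasible;*
2. *$q\ge0$ on $F$, and there is $p\in\mathcal M$ such that $(q+p)(u,\cdot)\ge0$ on $\mathbb R^{n+1}_+$ for all $u\in Z$;*
3. *$\operatorname{opt}(\mathrm D_\mathcal M)=\operatorname{opt}(\mathrm P)>-\infty$.*

*For $\mathcal M=\mathcal I$ they are also equivalent to:*

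4. *$q|_V$ is admissible along $\operatorname{span}F$ for the cone $K$, and has a linear selection.*

*Proof.* The implication 3⇒1 is trivial.

1⇒2: Let $f=q-yx_0^2+\psi+p$ be copositive. The coordinates $x_0$ and $x_j$, $j\in B$, vanish on $F$. Hence $f(u)=q(u)$ and $f(u,\cdot)=(q+p)(u,\cdot)$ for $u\in F$. Now apply Lemma 1 to $f$ on the orthant with $\lambda=0$.

2⇒3: As $p$ vanishes on $V$, the form $q|_V$ is admissible along $\operatorname{span}F$. So $\operatorname{opt}(\mathrm P)$ is finite by (1). Fix $y<y'<\operatorname{opt}(\mathrm P)$.

For $\sigma\in\{0,1\}^B$ let $T_\sigma v=x_B-x_0\sigma$. On $K\cap\ker T_\sigma$, the form $q-y'x_0^2$ is positive where $x_0>0$ and equals $q$ on $F$. It is therefore admissible along $V\cap\ker T_\sigma$. Lemma 1 gives one $\mu\ge0$ with

$$q(1,x)-y'+\mu\|x_B-\sigma\|^2\ge0\qquad\text{for all }x\in\mathcal Z\text{ and all }\sigma .$$

If $\sigma$ is a nearest binary vector to $x_B$, then $\|x_B-\sigma\|^2\le\phi(1,x)$. Hence $f=q-yx_0^2+\mu\phi+p$ is positive on $K\setminus F$. Its zeros in $K$ are the points $u\in Z$, and there $f(u,\cdot)=(q+p)(u,\cdot)$. By Lemma 1, applied to the orthant and $T=H$, some $f+\lambda\rho$ is copositive. Thus $y$ is feasible.

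2⇒4: Write $(q+p)(u,\cdot)=\sum_{j=0}^n t_j(u)x_j$. The $t_j$ are linear and nonnegative on $Z$. Restrict to $V$, and write each $x_j|_V\in K^*$ as a fixed nonnegative combination of the facet functionals of $K$. This gives a linear selection.

4⇒2 for $\mathcal M=\mathcal I$: By Farkas' lemma, each facet functional $\ell_i$ of $K$ extends to a functional $\tilde\ell_i$ that is nonnegative on the orthant. For $u\in\operatorname{span}Z$, the functional $\sum_i s_i(u)\tilde\ell_i-q(u,\cdot)$ vanishes on $V$. It therefore equals $(Su)^\top H$ for a linear map $S$ into $\mathbb R^m$, which we extend to $\mathbb R^{n+1}$. The form $p(v)=2(Sv)^\top Hv$ lies in $\mathcal I$, and $(q+p)(u,\cdot)=\sum_i s_i(u)\tilde\ell_i$ for $u\in Z$. □

### 2.3 Linear constraints: the limits of aggregation

The dimension of $\mathcal M$ is the number of independent primal equations representing $Ax=b$. It ranges from one to $\dim\mathcal I=m(n+1)-\binom m2$. For $p\in\mathcal I$, let $\Lambda(p)$ be the map $u\mapsto p(u,\cdot)$ from $\operatorname{span}F$ to the annihilator of $V$.

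**Theorem 2** *Let $m\ge1$, $r=\dim\mathcal Z_\infty$ and $\rho\in\mathcal M\subseteq\mathcal I$. Then $\operatorname{opt}(\mathrm D_\mathcal M)=\operatorname{opt}(\mathrm D_\mathcal I)$ for all objectives if and only if $\Lambda(\mathcal M)=\Lambda(\mathcal I)$. The least dimension of such a space $\mathcal M$ is $mr+1$.*

*Proof.* Statement 2 of Proposition 1 depends on $p$ only through $\Lambda(p)$. This proves sufficiency.

For necessity, take $p_0\in\mathcal I$ and let $q$ be $p_0$ with its $x_0^2$-term deleted. Then $(\mathrm D_\mathcal I)$ is feasible and $Z=F$. If $(\mathrm D_\mathcal M)$ is feasible too, then for some $p\in\mathcal M$ all functionals $(p_0+p)(u,\cdot)$ with $u\in F$ are nonnegative on the orthant. They vanish on $V$, which contains a strictly positive vector, so they are zero. Hence $\Lambda(p_0)=\Lambda(-p)\in\Lambda(\mathcal M)$.

Finally, choose $r$ coordinates $x_j$ that are independent on $\operatorname{span}F$. The images of the $mr$ products $x_j(Hv)_i$ form a basis of the whole target space of $\Lambda$. Since $\rho\ne0$ and $\Lambda(\rho)=0$, we need $\dim\mathcal M\ge mr+1$. These products together with $\rho$ attain the bound. □

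*Remark 1* The map $\Lambda$ vanishes on $\mathcal L_3^\perp$. Hence the eight duals of [3] take at most two values, one for $\mathcal L_1,\mathcal L_2$ and one for $\mathcal L_3,\mathcal L_4$. For $m\ge1$, the latter value is exact for all objectives if and only if $\mathcal Z$ is bounded.

## 3 Duality for all objectives

An *obstruction along $W$* is a form that is admissible along $W$ but has no linear selection. A face $G$ of $C$ is *regular in $C$* if there is no obstruction along $\operatorname{span}G$. We will classify the regular faces of arbitrary pointed polyhedral cones, and then return to (P).

### 3.1 Polyhedral cones: linear selections

**Lemma 2** *Let $F$ be a face of a pointed polyhedral cone $K$. If (G1) holds, then $F$ is regular in $K$.*

*Proof.* Let $f$ be admissible along $\operatorname{span}F$, with zero set $Z$.

First let $F$ be simplicial, with generators $e_1,\dots,e_r$, and put $R=\{k:f(e_k)=0\}$. Split $u\in Z$ as $u'+u''$, where $u''$ is its part in $\operatorname{cone}\{e_k:k\in R\}$. Since $f(u'',\cdot)\in K^*$, all three terms of
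$$0=f(u')+2f(u'',u')+f(u'')$$
are nonnegative. So $u'$ belongs to
$$Z'=Z\cap\operatorname{cone}\{e_k:k\notin R\}.$$
Multipliers at the $e_k$ with $k\in R$ can be chosen freely. It therefore suffices to find a linear selection on $Z'$.

*Case (a).* We show that $Z'$ lies in a cone generated by linearly independent elements of $Z'$. Any choice of multipliers at these elements then extends linearly. If $Z'$ spans at most a plane, take its outermost rays.

Otherwise $r=3$ and $R=\emptyset$. A zero in the relative interior of $F$ would make $f$ positive semidefinite on $\operatorname{span}F$. Its kernel would contain $Z'$, so $f$ would vanish on $F$, contradicting $R=\emptyset$. Hence all nonzero zeros lie in the relative interiors of the three two-dimensional faces. By the same argument, each of these faces contains at most one ray of zeros. Thus $Z'$ consists of three rays, which span and are therefore independent.

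*Case (b).* Let $J$ be the set of facet functionals of $K$ vanishing on some two-dimensional face of $F$. By (F2), $I(F)$ is independent, and each member of $J\setminus I(F)$ restricts to a facet functional of $F$. No two of them restrict to the same one, by (F2) applied to a two-dimensional face of that facet. The facet functionals of $F$ are independent, so $J$ is independent.

A nonzero $u\in Z'$ lies on no extreme ray of $F$. By complementarity its multipliers are supported on $J$. They are thus the coordinates of $f(u,\cdot)$ with respect to $J$, which are linear in $u$.

*Case (c).* Let $\zeta_1,\dots,\zeta_4$ be the facet functionals of $F$, scaled so that they identify $F$ with $\{w\in\mathbb R^4_+:w_1+w_3=w_2+w_4\}$. On $\operatorname{span}F$ we can write

$$f=f_0+\sum_{i,j}\nu_{ij}\zeta_i\zeta_j,\qquad f_0\text{ positive semidefinite},\quad\nu_{ij}=\nu_{ji}\ge0 .\tag{2}$$

This is known (cf. [1]), and the argument is short. By Lemma 1, $f+\varepsilon\sum_i\zeta_i^2$ extends to a copositive form in four variables for every $\varepsilon>0$. By Diananda's theorem [7], such a form is the sum of a positive semidefinite form and one with nonnegative coefficients. The forms (2) make up a closed cone, because it is the sum of two closed subcones of the pointed cone of forms nonnegative on $F$. Now let $\varepsilon\downarrow0$.

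For $u\in Z$ we have $f_0(u)=0$. Hence $f(u,\cdot)$ restricts to $\sum_i\sigma_i(u)\zeta_i$, where $\sigma_i=\sum_j\nu_{ij}\zeta_j$. Moreover $\sigma_i(u)\zeta_i(u)=0$ for all $i$.

By (F2), the facet functionals of $K$ vanishing at some nonzero point of $F$ are the independent set $I(F)$ and one extension $\ell_i$ of each $\zeta_i$. For $u\ne0$, the $\zeta_i$ vanishing at $u$ are independent. So every multiplier at $u$ has coefficient $\sigma_i(u)$ on $\ell_i$. Its other coefficients are the coordinates of $f(u,\cdot)-\sum_i\sigma_i(u)\ell_i$ with respect to $I(F)$. All of these are linear in $u$. □

### 3.2 Polyhedral cones: obstructions

We first show that obstructions pass to larger subspaces and larger cones.

**Lemma 3** *(a) If $C$ has an obstruction along $W$, then it has one along every subspace containing $W$.*

*(b) If a face $G$ of $C$, regarded as a cone in its own span, has an obstruction along $W\subseteq\operatorname{span}G$, then so does $C$.*

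*Proof.* (a) By Lemma 1, some $f'=f+\lambda\|T\cdot\|^2$ with $\ker T=W$ is nonnegative on $C$. It is then admissible along every subspace. The zeros of $f$ in $C\cap W$ remain zeros, with the same multipliers.

(b) Extend the obstruction $f$ to $U$, and let $e\in U^*$ be positive on $C\setminus\{0\}$. For $f'=f+2\tau h_Ge$ and $u\in G$,
$$f'(u,v)=f(u,v)+\tau e(u)h_G(v).$$
If $u$ is a zero, this is nonnegative for $v\in G$. For large $\tau$, independent of $u$, it is also nonnegative at the finitely many generators $v$ of $C$ outside $G$. So $f'$ is admissible along $W$.

Each facet functional of $C$ restricts to a fixed nonnegative combination of those of $G$. A linear selection for $f'$ would therefore give one for $f$. □

The next two lemmas use vectors $u_1,\dots,u_4$ with $u_1+u_3=u_2+u_4$, and functionals $\zeta=(\zeta_1,\dots,\zeta_4)$ with

$$\zeta(u_1)=(0,1,1,0),\quad\zeta(u_2)=(0,0,1,1),\quad\zeta(u_3)=(1,0,0,1),\quad\zeta(u_4)=(1,1,0,0).\tag{3}$$

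The form $f_{\alpha\beta}=2\alpha\zeta_1\zeta_3+2\beta\zeta_2\zeta_4$ vanishes at the $u_i$. The functionals $\gamma_i=f_{\alpha\beta}(u_i,\cdot)$ are

$$\gamma_1=\alpha\zeta_1+\beta\zeta_4,\quad\gamma_2=\alpha\zeta_1+\beta\zeta_2,\quad\gamma_3=\alpha\zeta_3+\beta\zeta_2,\quad\gamma_4=\alpha\zeta_3+\beta\zeta_4 .\tag{4}$$

For a form with zeros $u_1,\dots,u_4$, a linear selection would satisfy $s(u_1)+s(u_3)=s(u_2)+s(u_4)$. This is impossible under the following condition.

**(T)** Some facet functional $\ell$ has a positive coefficient in every multiplier at $u_1$, and coefficient zero in every multiplier at $u_2$ and at $u_4$.

**Lemma 4** *Let $G$ be a face of $C$ that is quadrilateral, or simplicial of dimension four. If $G$ is regular in $C$, then every face $E$ of $G$ with $\dim E=\dim G-2$ is simple in $C$.*

*Proof.* Number the four facet functionals of $G$ so that $E=G\cap\{\zeta_1=\zeta_4=0\}$. In the quadrilateral case, arrange also that $\zeta_1+\zeta_3=\zeta_2+\zeta_4$. In both cases
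$$W=\{v\in\operatorname{span}G:\zeta_1(v)+\zeta_3(v)=\zeta_2(v)+\zeta_4(v)\}$$
has dimension three, and $C\cap W$ is generated by the vectors $u_i$ determined by (3).

Let $\alpha,\beta\ge0$, and suppose that the $\gamma_i$ have extensions $g_i\in C^*$ with $g_1+g_3=g_2+g_4$. Then $u_i\mapsto g_i$ defines a linear map $\Gamma:W\to U^*$ that is symmetric on $W$. Choose a complement $W'$ of $W$ in $U$ and put
$$f(w+w')=(\Gamma w)(w)+2(\Gamma w)(w').$$
Then $f=f_{\alpha\beta}$ on $W$, and $f(u,\cdot)=\Gamma u\in C^*$ for all $u\in C\cap W$. So $f$ is admissible along $W$, and $f(u_i,\cdot)=g_i$.

Assume that $E$ is not simple in $C$. By (F2), one of three cases occurs, after interchanging $\zeta_1\leftrightarrow\zeta_4$ and $\zeta_2\leftrightarrow\zeta_3$ if necessary. In each case we construct the $g_i$ with $g_1=\ell$ a facet functional of $C$. Since $\ell$ is extreme in $C^*$, the only multiplier at $u_1$ is then the corresponding unit vector.

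1. *Some $\ell$ restricts to $\alpha\zeta_1+\beta\zeta_4$ with $\alpha,\beta>0$.* Take any extensions $g_2,g_4$ of $\gamma_2,\gamma_4$, and put $g_3=g_2+g_4-\ell$. By (F1), adding a large multiple of $h_G$ to $g_2$ and $g_4$ puts $g_2,g_3,g_4$ in $C^*$. As $\ell(u_2),\ell(u_4)>0$, complementarity gives (T).

2. *Two distinct facet functionals $\ell,\ell'$ both restrict to $\zeta_1$.* Take $\alpha=1$, $\beta=0$ and $g_2=\ell'$. Let $g_4$ extend $\zeta_3$, and put $g_3=g_4+\ell'-\ell$. Adding a large multiple of $h_G$ to $g_4$ puts $g_3,g_4$ in $C^*$. The only multiplier at $u_2$ is supported on $\ell'$, and $\ell(u_4)>0$. So (T) holds.

3. *$G$ is not simple in $C$.* Then the face $D=\operatorname{cone}I(G)$ of $C^*$ is not simplicial. Some facet $\Phi$ of $D$ misses two extreme rays $\ell,\ell'$. Indeed, otherwise each extreme ray of $D$ would have a functional that is positive on it and zero on all the others, making the rays independent. Scale so that $\ell'-\ell\in\operatorname{span}\Phi$, and write $\ell'-\ell=g_3-g_4$ with $g_3,g_4\in\Phi$. Take $g_2=\ell'$ and $\alpha=\beta=0$. Since $\Phi$ is a face of $C^*$ not containing $\ell$, no multiplier at $u_4$ uses $\ell$. Again (T) holds.

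In each case $f$ is an obstruction along $W$. By Lemma 3(a), $G$ is not regular. □

**Lemma 5** *A cone $C$ has an obstruction along some subspace in each of the following cases:*

*(a) $\dim C=3$ and $C$ has at least five facets;*

*(b) $\dim C=4$, and all facets of $C$ are simplicial but $C$ is not.*

*Proof.* In case (a), let $u_1,\dots,u_4$ generate four consecutive extreme rays, scaled so that $u_1+u_3=u_2+u_4$. Define $\zeta$ by (3).

In case (b), a cross-section of $C$ is a simplicial 3-polytope other than a tetrahedron. It has a vertex $v_2$ of degree at least four. Take an edge $v_2v_4$ and the two triangles $v_2v_4v_3$ and $v_2v_4v_1$ containing it. Let $\zeta$ be the basis dual to $v_1,\dots,v_4$, and define the $u_i$ by (3).

In both cases $\zeta_1$ and $\zeta_3$ are facet functionals, and $\zeta_2,\zeta_4$ are nonnegative on these two facets. Moreover, $u_1$ lies on exactly one facet other than that of $\zeta_1$. Its functional $\ell$ is positive at $u_2$ and $u_4$. In (a) this holds because there are at least five rays. In (b), $u_1=v_2+v_3$, and the second triangle on the edge $v_2v_3$ contains neither $v_4$ nor $v_1$, the latter because $v_2$ has degree at least four.

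By (F1) there is $\tau\ge1$ with $\zeta_i+\tau\zeta_j\in C^*$ for $i\in\{2,4\}$ and $j\in\{1,3\}$. Put
$$W=\{v\in U:\zeta_1(v)+\zeta_3(v)=\zeta_2(v)+\zeta_4(v)\},\qquad f=f_{1\beta},\qquad 0<\beta<\frac1{\tau(\tau+2)} .$$

Consider a point of $C\cap W$ at which one of $\zeta_2,\zeta_4$ is negative. Its absolute value is at most $\tau\min(\zeta_1,\zeta_3)$, so this minimum is positive. The other of the two is positive and at most $(\tau+2)\max(\zeta_1,\zeta_3)$. Hence $f>0$ at this point.

At all remaining points of $C\cap W$ we have $\zeta\ge0$. So $f\ge0$ on $C\cap W$, and its zeros are the nonnegative multiples of the $u_i$. The functionals (4) lie in $C^*$ because $\beta\le1/\tau$. Thus $f$ is admissible along $W$.

Since $\gamma_1$ is not a multiple of $\zeta_1$, every multiplier at $u_1$ uses $\ell$. Complementarity at $u_2$ and $u_4$ gives (T). □

The last obstruction uses five zeros. We obtained it as a degenerate limit of Hildebrand's extreme copositive matrices [9], but the verification below is direct.

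**Lemma 6** *Let $\dim C=4$, and let $G$ be a quadrilateral facet whose extreme rays are simple in $C$. Then $C$ has an obstruction along $U$.*

*Proof.* Let $t$ be the functional of $G$. By (F2), exactly four other facets meet $G\setminus\{0\}$. Their functionals $w_1,\dots,w_4$, taken in cyclic order and suitably scaled, satisfy
$$w_1+w_3+\kappa t=w_2+w_4\tag{5}$$
for some $\kappa$. After a cyclic shift we may assume $\kappa\ge0$. We identify $U$ with the hyperplane (5) in the coordinates $(w_1,w_2,w_3,w_4,t)$. For $\theta>3\kappa$ put

$$g=-w_2+2w_3-3w_4+\theta t,\qquad f=g^2+7w_1w_4+(2\theta-\kappa)w_2t-(2\theta+\kappa)w_1t,$$

and
$$u_1=(1,2,1,0,0),\qquad u_2=(0,1,2,1,0),\qquad u_3=(0,0,\theta-3\kappa,\theta-2\kappa,1),$$
$$u_4=(\theta-3\kappa,0,0,\theta+\kappa,4),\qquad u_5=(\theta,\theta+\kappa,0,0,1).$$

Substitution of (5) gives the following restrictions of $f$.

| Hyperplane | Restriction of $f$ | The $u_i$ on it |
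|---|---|---|
| $t=0$ | $g^2+7w_1w_4$ | $u_1,u_2$ |
| $w_1=0$ | $g^2+(2\theta-\kappa)w_2t$ | $u_2,u_3$ |
| $w_2=0$ | $(g-w_1)^2+5w_1w_3$ | $u_3,u_4$ |
| $w_3=0$ | $(g+w_2-w_1)^2+5w_2w_4$ | $u_4,u_5$ |
| $w_4=0$ | $(g+\kappa t)^2+(2\theta-3\kappa)w_3t$ | $u_5,u_1$ |

In each row, both summands vanish at both listed points. The product terms show that $f(u_i,u_{i+1})>0$, with indices taken modulo five.

By the table, $f\ge0$ on the boundary of $C'=\{w\ge0,\ t\ge0\}\supseteq C$. The vector $d=u_1-u_2$ has coordinates of both signs, and $f(d)=-7$. Every point of $C'$ thus lies on a segment parallel to $d$ with both ends on the boundary, and $f$ is concave on this segment. Hence $f\ge0$ on $C$, and $f$ is admissible along $U$.

As $\theta\to\infty$, the vectors $u_3/\theta,u_4/\theta,u_5/\theta$ tend to nonzero points of $G$, while $u_1,u_2\in G$. For large $\theta$, all other facet functionals of $C$ are therefore positive at every $u_i$. So $u_i\in C$, and $u_i$ lies on exactly two facets, one shared with $u_{i-1}$ and one with $u_{i+1}$. Since $f(u_i,u_{i\pm1})>0$, both have positive coefficients in any multiplier at $u_i$.

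As $\dim U=4$, there is a nontrivial relation $\sum_i\lambda_iu_i=0$. A linear selection would give $\sum_i\lambda_is(u_i)=0$. The component belonging to the facet shared by $u_i$ and $u_{i+1}$ shows that $\lambda_{i+1}$ is a negative multiple of $\lambda_i$. Around a cycle of length five this forces $\lambda=0$, a contradiction. □

We can now classify the regular faces.

**Theorem 3** *A face $F$ of a pointed polyhedral cone $K$ is regular in $K$ if and only if (G1) holds.*

*Proof.* Sufficiency is Lemma 2. Let $F$ be regular. By Lemma 3, every face $G$ of $F$ is regular in $K$, and $G$ has no obstruction when regarded as a cone in its own span. In particular, every face of $G$ is regular in $G$.

Suppose that some face $G$ of $F$ is neither simplicial nor quadrilateral, and choose $G$ minimal. Then $\dim G\ge3$.

- If $\dim G=3$, Lemma 5(a) gives an obstruction.
- If $\dim G=4$ and all its facets are simplicial, Lemma 5(b) gives one.
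- If $\dim G=4$ and $G$ has a quadrilateral facet, then the extreme rays of that facet are simple in $G$ by Lemma 4. So Lemma 6 gives an obstruction.
- If $\dim G\ge5$, all facets of $G$ are simplicial. Every two-dimensional face lies in a simplicial face of dimension four, and so is simple in $G$ by Lemma 4. A cross-section of $G$ is thus a simplicial polytope whose vertex figures are both simple and simplicial. A polytope of dimension at least three with both properties is a simplex [15, Lecture 0]. Applying this first to the vertex figures and then to the cross-section shows that $G$ is simplicial.

Each case is a contradiction, so $F$ is simplicial or quadrilateral. Lemma 4, applied in $K$ to $F$ or to its four-dimensional faces, gives the simplicity conditions in (b) and (c). □

### 3.3 Mixed-binary problems

It remains to account for the binary constraints.

**Lemma 7** *Condition (G2) holds if and only if every objective that is bounded below on $\mathcal X$ is bounded below on $\mathcal Z$.*

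*Proof.* The set $\mathcal X$ is a finite union of polyhedra, each with recession cone $\mathcal Z_\infty$. Hence $\operatorname{conv}\mathcal X$ is a polyhedron.

Assume (G2), and let the objective be bounded below on $\mathcal X$. Considering half-lines in $\mathcal X$, we find that $q\ge0$ on $F$. We also find that, for each nonzero $u\in F$ with $q(u)=0$, the functional $g=q(u,\cdot)$ is nonnegative on $\{1\}\times\mathcal X$, and hence on $F$. Since $g(u)=0$, it vanishes on some extreme ray of $F$. By (G2), $g\ge0$ on $\{1\}\times\mathcal Z$, so $g\in K^*$. Now apply (1).

Conversely, let $\bar x\in\mathcal Z$ lie outside the polyhedron $\operatorname{conv}\mathcal X+\mathbb Rd$. Take an affine function $g$ that is nonnegative on this polyhedron and has $g(\bar x)<0$. It is constant in the direction $d$. The objective $g(x)\sum_jx_j$ is nonnegative on $\mathcal X$, but tends to $-\infty$ along $\bar x+\mathbb R_+d$. □

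*Proof of Theorem 1.* By Proposition 1, the system is gap-free exactly when, for every objective bounded below on $\mathcal X$, the form $q|_V$ is admissible along $\operatorname{span}F$ and has a linear selection.

Every form on $V$ arises from an objective, up to a multiple of $x_0^2$. Such a multiple changes neither the zeros in $F$ nor their multipliers. By (1), the requirement therefore splits into two parts. The first is that boundedness below on $\mathcal X$ implies boundedness below on $\mathcal Z$, which is (G2) by Lemma 7. The second is that $F$ is regular in $K$, which is (G1) by Theorem 3.

If either part fails, some objective with finite $\operatorname{opt}(\mathrm P)$ violates statement 4 of Proposition 1. Then $(\mathrm D_\mathcal I)$ is infeasible, and so is every $(\mathrm D_\mathcal M)$. □

**Corollary 1** *If at most three variables are unbounded on $\mathcal Z$, then $\operatorname{opt}(\mathrm D_\mathcal I)=\operatorname{opt}(\mathrm P)$ for every objective that is bounded below on $\mathcal Z$.*

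*Proof.* A linear section of $\mathbb R^3_+$ is simplicial, so (G1)(a) holds. Apply (1), Lemma 2 and Proposition 1. □

**Corollary 2** *Let $\mathcal Z=P\times\mathbb R^r_+$, where $r\ge1$ and $P$ is a polytope. The system is gap-free if and only if $x_B$ is binary at every vertex of $P$, and either $r\le3$ or $P$ is a simplex.*

*Proof.* Here $K$ is the product of $\mathbb R^r_+$ and the cone over $P$. A face of $F$ is thus simple in $K$ exactly when $P$ is a simplex. Condition (G2) says that $P$ is the convex hull of its points with binary $x_B$. □

*Example 1* The number three in Corollary 1 cannot be increased. With slack variables for $x_1,x_2\le1$, minimize

$$(z_1-z_2+z_3-z_4)^2+2x_1z_1+2x_2z_3+2(1-x_1-x_2)z_4$$

over $x\in\{0,1\}^2$ and $z\in\mathbb R^4_+$. The objective is nonnegative unless $x=(1,1)$. There it equals $(z_1-z_2+z_3-z_4+1)^2+2z_2-1$. So the optimal value is $-1$. As the objective is affine in $x$, the continuous relaxation has the same value.

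The $z$-directions $e_1+e_2$, $e_2+e_3$, $e_3+e_4$, $e_4+e_1$ are linearly dependent zeros at infinity. The corresponding functionals $q(u,\cdot)$ are $x_1$, $x_2$, $x_0-x_1$, $x_0-x_2$. These are four distinct facet functionals, so the multipliers are four distinct unit vectors. No linear selection exists, and every dual $(\mathrm D_\mathcal M)$ is infeasible.

*Example 2* The recession cone alone does not decide the matter. Take $B=\emptyset$ and, after adding slacks, consider
$$\mathcal Z_k=\{(z,t)\in\mathbb R^4_+\times[0,1]:t\le z_1+\dots+z_k\},\qquad k\in\{2,3\}.$$
In both cases $\dim K=6$ and $F$ is simplicial of dimension four. For $k=3$, every two-dimensional face of $F$ lies in exactly four facets of $K$, so the system is gap-free. For $k=2$, the face generated by $e_3,e_4$ lies in five facets, so some objective has an infinite gap.

*Remark 2* For rational data, (G1) can be tested in polynomial time. Linear programming identifies the facets of $K$ and of $F$, and hence whether $F$ is simplicial or quadrilateral. Only polynomially many faces then need to be inspected.

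### 3.4 Comparison to previous results

A zero gap was known for bounded $\mathcal Z$ [3, Theorem 4], [4], under the dual Slater condition [3, Theorem 5], for a nonempty bounded set of primal optimal solutions [12], and for convex objectives [6]. All these conditions are only sufficient, and all but the first involve the objective. Theorem 1 gives a necessary and sufficient condition on the constraints.

The gaps exhibited in [3, Example 3] and [6, Section 2.2.3] concern the dual of Burer's original formulation. Both examples have $B=\emptyset$ and a one-dimensional recession cone. By Theorem 1, facial reduction removes the gap on these polyhedra for every objective. Example 1 shows a gap that it cannot remove. We regard Proposition 1 as a tool: it combines Eaves' theorem with quadratic penalties like those used in [6].

For $b=0$, $c=0$ and $B=\emptyset$, feasibility of $(\mathrm D_\mathcal I)$ means that the restriction of $Q$ to $\ker A$ has a copositive extension. Up to notation, this is the decomposition problem studied by Martin and Jacobson [13]. Martin, Powell and Jacobson [14] characterized the cones for which it is always solvable. This corresponds to the case $F=K$ of Theorem 3, for which we claim no novelty. Lemmas 5 and 6 are included to keep the proof self-contained. What is new is the classification of regular *faces*, with its simplicity conditions and its threshold between dimensions three and four, and the resulting Theorems 1 and 2.

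The semidefinite case behaves differently. A form that is positive semidefinite on $V$ always becomes positive semidefinite after adding an element of $\mathcal I$. This is used in [10,11] to recover dual solutions after facial reduction.

## 4 Conclusion and outlook

Under the standing assumptions, we have determined all constraint systems for which the facially reduced copositive dual is exact for every objective. For $m\ge1$, the same dual values are obtained from $m\dim\mathcal Z_\infty+1$ equations representing $Ax=b$. No smaller family containing the fully aggregated equation achieves this for all objectives.

Two questions remain open here.

1. For $B\ne\emptyset$, which systems have no gap between the facially reduced doubly nonnegative relaxation and its dual, for every objective? Can such a gap be finite and positive?
2. For $B\ne\emptyset$, for which systems is the supremum in $(\mathrm D_\mathcal I)$ attained whenever (P) has a finite value?
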